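# Saddle points and maximizers as attractors of a derivative-free inexact restoration filter algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether stationary points that are not minimizers can attract the derivative-free inexact restoration filter algorithm of Ferreira, Karas, Sachine and Sobral. We study the instance that restores by projection, resets a Euclidean trust region to a fixed radius at each iteration, and solves the subproblems globally. The filter may be flat or slanting, with margin $\alpha<3/4$. Even with exact quadratic models, this algorithm converges to a nondegenerate saddle point from an open set of starting points when it minimizes a certain quadratic function on an ellipsoid in $\mathbb R^5$. For another smooth problem, it converges to a saddle point from whole neighborhoods of that point and of a global minimizer, provided the first restored point is not stationary. Both examples persist under small $C^2$ perturbations of the data and small model errors. A nondegenerate maximizer is never the limit of an infinite run with accurate models. However, on a $C^\infty$ problem in $\mathbb R^3$, a degenerate global maximizer attracts an open set, and the objective increases strictly along the restored points.

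**Keywords:** *Derivative-free optimization; inexact restoration; filter methods; saddle points; basins of attraction*

**AMS Subject Classification:** 49M37; 65K05; 90C30; 90C56

## 1 Introduction

This work concerns the limits of a filter method applied to the problem

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & c(x)=0,\end{array}\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. The feasible set is denoted by $\Omega$. At a stationary point where the Jacobian $Jc$ has full rank, the *reduced Hessian* is the Hessian of the Lagrangian restricted to the tangent space. The point is a *nondegenerate saddle point* if this form is nonsingular and indefinite. It is a *nondegenerate maximizer* if the form is negative definite.

Inexact restoration methods [12] alternate between improving feasibility and taking a tangent step. Gonzaga, Karas and Vanti [8] coupled the two phases through the filter of Fletcher and Leyffer [7], and the slanting filter of [3] was used for the same purpose in [9]. Ferreira, Karas, Sachine and Sobral [6] removed the need for derivatives of $f$. They proved that some accumulation point is stationary with the flat filter, and that all of them are with the slanting filter. Later work on inexact restoration gives complexity bounds [2] and stronger sequential optimality conditions [1]. These are first-order results, and they do not say which stationary points are reached.

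For many other methods, only exceptional starting points lead to saddle points. This holds for gradient descent and several of its relatives [10], for vanishing or varying step sizes [16, 18], and for a modified Armijo search, also on manifolds [15]. In unconstrained optimization, trust-region methods with exact Hessians and exact steps reach second-order stationary points [4, 14].

Examples of attracting saddle points are also known. The projected gradient example of [17] has an active inequality with a zero multiplier. The gradient descent example of [15, Remark 6] needs an exceptional step size. The trust-region example of [19] uses a model built so that its minimizer is the saddle point. We know of no example for filter or inexact restoration methods.

The algorithm of [6] raises the question in a particular form. Its model describes $f$ and not the Lagrangian, so the curvature of the constraints reaches it only through the filter. Moreover, its trust-region radius is restarted at each iteration and need not shrink with the sampling radius. One might expect these long trial steps to help it leave saddle points. We prove the following for the instance described in Section 2. The examples require $\alpha<3/4$ and work for both filters.

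* A nondegenerate saddle point of a quadratic function on an ellipsoid can attract an open set (Theorem 4.5).
* A nondegenerate saddle point can attract neighborhoods of itself and of a global minimizer, except for starting points that are restored to a stationary point (Theorem 4.6).
* With accurate models, no infinite run converges to a nondegenerate maximizer (Theorem 5.1). A degenerate global maximizer can attract an open set (Theorem 5.2).

The saddle point examples have one smooth equality constraint, use the exact Taylor model of $f$, and remain valid on an open set of problems. Theorems 4.6 and 5.2 include feasible starting points that are strictly better than the limit. This cannot happen for a method that decreases a fixed merit function equal to $f$ on $\Omega$.

In the saddle point examples, the filter forces the accepted radius to halve at each iteration. In two coordinates, the rescaled iterates then follow a stable cycle, which makes the trust-region multiplier periodic. Two further coordinates contain the negative curvature. There the linearization of every single step is unstable, but the product of three consecutive ones is a contraction. Stabilization by switching among unstable linear maps is a familiar idea in control [11], and self-similar orbits have been used to build counterexamples for the BFGS method [5, 13].

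Section 2 specifies the algorithm and Section 3 constructs the cycle. Sections 4 and 5 treat saddle points and maximizers, respectively. Section 6 lists what remains open.

## 2 The algorithm

All norms are Euclidean. Let $h(x)=\|c(x)\|$, $f^k=f(x^k)$ and $h^k=h(x^k)$. Given $\alpha\in(0,1)$, a pair $(f^j,h^j)$ *forbids* a point $x$ when $h(x)\ge(1-\alpha)h^j$ and

$$f(x)\ge f^j-\alpha h^j\quad\text{(flat filter)},\qquad f(x)\ge f^j-\alpha h(x)\quad\text{(slanting filter)}.\tag{2}$$

At a feasible point $z$, let $P$ be the orthogonal projection onto the kernel of $Jc(z)$. For a sampling radius $\delta$, the algorithm builds a model $m(z+d)=f(z)+g^Td+\frac12d^TBd$ and considers the subproblem

$$\text{minimize }\ m(z+d)\quad\text{subject to}\quad Jc(z)d=0,\quad\|d\|\le\Delta.\tag{3}$$

**Algorithm 1**

Given: $x^0\in\mathbb R^n$, $\alpha,\eta\in(0,1)$, $\mu>0$, $\bar\Delta>0$. Set $F_0=\emptyset$. For $k=0,1,\dots$:

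1. Set $\widehat F_k=F_k\cup\{(f^k,h^k)\}$.
2. FEASIBILITY PHASE. Let $z^k$ be a point of $\Omega$ nearest to $x^k$.
3. OPTIMALITY PHASE. Set $\Delta=\delta=\bar\Delta$ and repeat the following.
   * Build the model at $z^k$. If $\delta>\mu\|Pg\|$, halve $\delta$ and return to the start of this item.
   * Compute a global solution $d$ of (3).
   * If no pair of $\widehat F_k$ forbids $z^k+d$ and $f(z^k)-f(z^k+d)>\eta\,(m(z^k)-m(z^k+d))$, set $d^k=d$, $x^{k+1}=z^k+d$ and go to 4. Otherwise halve $\delta$ and $\Delta$.
4. FILTER UPDATE. If $f^{k+1}<f^k$, set $F_{k+1}=F_k$ ($f$-iteration). Otherwise set $F_{k+1}=\widehat F_k$ ($h$-iteration).

This is Algorithm 1 of [6] with initial radius $\bar\Delta$ at every iteration, with $\Delta$ kept fixed while the model is improved, and with the restoration problem used in [6, Section 4]. We omit the stopping test, since a run with that test is an initial segment of a run without it. Ties may be broken arbitrarily.

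We call the models *$\varrho$-accurate* if

$$\|g-\nabla f(z)\|\le\varrho\delta\qquad\text{and}\qquad\|B-\nabla^2f(z)\|\le\varrho.\tag{4}$$

If $f$ is quadratic, full quadratic interpolation on any poised set gives $\varrho=0$. If $f$ is $C^2$-close to a quadratic, interpolation on uniformly poised sets gives a small $\varrho$. Thus no derivatives of $f$ are needed.

We always have $\delta\le\Delta$. If $z^k$ is not stationary, (4) shows that only finitely many consecutive model improvements occur. The radii $\bar\Delta,\bar\Delta/2,\dots$ are then tried in this order until one is accepted.

## 3 An attracting cycle

For a symmetric $N\times N$ matrix $A$ and $p\in\mathbb R^N$, define

$$\psi(p)=\min_{\|s\|=1}\ \Big(p^Ts+\tfrac12s^TAs\Big),$$

and let $S(p)$ be the set of minimizers. The function $\psi$ is continuous, the map $S$ has a closed graph, and $S(-p)=-S(p)$. Moreover,

$$\psi(p)\le\tfrac12\|A\|,\qquad|\psi(p)|\le\|p\|+\tfrac12\|A\|.\tag{5}$$

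We start with two standard facts.

**Lemma 3.1** *Suppose that $\|s\|=1$, $A+\lambda I\succ0$ and $(A+\lambda I)s=-p$. Then $S(p)=\{s\}$, and $S$ is single-valued and smooth near $p$. If the columns of $T$ form a basis of $s^\perp$, then*

$$DS(p)=-T\big(T^T(A+\lambda I)T\big)^{-1}T^T.$$

*Proof.* At another unit vector $s'$, the objective exceeds its value at $s$ by $\frac12(s'-s)^T(A+\lambda I)(s'-s)>0$. The implicit function theorem applies to the system $(A+\lambda I)s=-p$, $\|s\|^2=1$. Differentiation gives $(A+\lambda I)\dot s+\dot\lambda s=-\dot p$ and $s^T\dot s=0$, and the formula follows. □

**Lemma 3.2** *Let $\Phi$ be $C^1$ near an orbit $\zeta_0,\dots,\zeta_{\ell-1}$ of period $\ell$, and suppose that $D\Phi^\ell(\zeta_0)$ has spectral radius less than one. Then every neighborhood of the orbit contains the closure of a bounded open set $U$ that contains the orbit and satisfies $\Phi(\overline U)\subset U$.*

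*Proof.* Choose $t<1$ such that $t^\ell$ exceeds the spectral radius. The norms $|w|_i=\sum_{j\ge0}t^{-j}\|D\Phi^j(\zeta_i)w\|$ satisfy $|D\Phi(\zeta_i)w|_{i+1}\le t|w|_i$. Let $U$ be the union of the balls $|\zeta-\zeta_i|_i<r$, with $r$ small. □

Now let $N=4$, $A=\operatorname{diag}(A_1,A_2)$ and $W=\operatorname{diag}(W_1,W_2)$, where

$$\begin{aligned}A_1&=\begin{pmatrix}42&18\sqrt2\\18\sqrt2&18\end{pmatrix},&\qquad W_1&=27\begin{pmatrix}3&\sqrt2\\\sqrt2&1\end{pmatrix},\\ A_2&=\begin{pmatrix}1/40&0\\0&980\end{pmatrix},&\qquad W_2&=A_2+20I-bb^T,\quad b=\begin{pmatrix}1\\33\end{pmatrix}.\end{aligned}\tag{6}$$

We have $A_1\succ I$, so $A\succ0$ and $S(0)=\{\pm e_3\}$. Also $W_1\succ0$, and the diagonal entries of $W_2$ are $19.025$ and $-89$. Hence $W$ has three positive eigenvalues and one negative eigenvalue.

Consider the map

$$\Psi(\xi)=2\big(\xi+S(W\xi)\big).$$

It describes a unit step for the model with gradient $W\xi$ and Hessian $A$, followed by the rescaling that corresponds to halving the radius. Let $\Pi=\mathbb R^2\times\{0\}\subset\mathbb R^4$. The following vectors belong to $\Pi$ and are given by their first two coordinates.

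| $i$ | $-27\,\xi_i$ | $s_i$ | $\lambda_i$ | $-W\xi_i$ |
|---|---|---|---|---|
| 0 | $(14,\ 4\sqrt2)$ | $(1,0)$ | 8 | $(50,\ 18\sqrt2)$ |
| 1 | $(26,\ -8\sqrt2)$ | $(1,0)$ | 20 | $(62,\ 18\sqrt2)$ |
| 2 | $(2,\ 16\sqrt2)$ | $(1/3,\ 2\sqrt2/3)$ | 0 | $(38,\ 18\sqrt2)$ |

**Lemma 3.3** *For every $\vartheta>0$ there is an open set $U\ni\xi_0$ such that $S$ is single-valued and continuous near $W\overline U$, $\Psi(\overline U)\subset U$, and every $\xi\in U$ satisfies*

$$\|\xi\|<2,\qquad\|W\xi\|>2,\qquad\operatorname{dist}(\xi,\Pi)<\vartheta.$$

*Proof.* Substitution gives $(A+\lambda_iI)s_i=-W\xi_i$ and $2(\xi_i+s_i)=-\xi_{i+1}$, with indices modulo 3. By Lemma 3.1, $S(W\xi_i)=\{s_i\}$. Since $\Psi$ is odd, it has the periodic orbit

$$\xi_0,\ -\xi_1,\ \xi_2,\ -\xi_0,\ \xi_1,\ -\xi_2.$$

These points satisfy the three required inequalities.

Let $t_0=t_1=(0,1)^T$ and $t_2=(2\sqrt2,-1)^T$, so that $t_i\perp s_i$. Lemma 3.1 gives $D\Psi(\pm\xi_i)=2\operatorname{diag}(E_i,G_{\lambda_i})$, where

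$$E_i=I-\frac{t_it_i^TW_1}{t_i^T(A_1+\lambda_iI)t_i},\qquad G_\lambda=I-(A_2+\lambda I)^{-1}W_2.$$

By Lemma 3.2, it suffices to prove that $E_2E_1E_0$ and $G_0G_{20}G_8$ have spectral radius less than $1/8$.

*First block.* The denominators in $E_0,E_1,E_2$ are $26$, $38$ and $210$. Moreover, $t_0^TW_1t_0=27$, $t_2^TW_1t_2=459$ and $t_0^TW_1t_2=81$. Thus

$$E_1E_0=I-\frac{\tau}{27}\,t_0t_0^TW_1,\qquad 1-\tau=\Big(1-\frac{27}{26}\Big)\Big(1-\frac{27}{38}\Big)=-\frac{11}{988}.$$

It follows that

$$\det(E_2E_1E_0)=(1-\tau)\Big(1-\frac{459}{210}\Big)=\frac{913}{69160}<\frac1{64},$$

$$\operatorname{tr}(E_2E_1E_0)=2-\tau-\frac{459}{210}+\frac{81^2\,\tau}{27\cdot210}=-\frac{1855}{69160}.$$

The square of the trace is less than four times the determinant. Hence the eigenvalues are complex conjugates, with modulus less than $1/8$.

*Second block.* Put $R_\lambda=(A_2+\lambda I)^{-1}$ and $\omega_\lambda=b^TR_\lambda b$. Then $G_\lambda=R_\lambda(bb^T-(20-\lambda)I)$. In particular, $G_{20}=R_{20}bb^T$ has rank one. The eigenvalues of $G_0G_{20}G_8$ are therefore $0$ and $\omega=b^TG_8G_0R_{20}b$. The identity $R_\lambda-R_{\lambda'}=(\lambda'-\lambda)R_\lambda R_{\lambda'}$ yields

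$$G_\lambda R_{20}b=R_{20}b+(\omega_{20}-1)R_\lambda b,\qquad b^TG_8R_0b=\omega_0\omega_8-\tfrac32(\omega_0-\omega_8).$$

Consequently,

$$\omega=\omega_{20}+(\omega_{20}-1)\Big[\tfrac52\omega_8-\omega_0\big(\tfrac32-\omega_8\big)\Big].$$

Here

$$\begin{aligned}\omega_0&=40+\tfrac{1089}{980}\in[41.11,\,41.12],\\ \omega_8&=\tfrac{40}{321}+\tfrac{1089}{988}\in[1.2268,\,1.2269],\\ \omega_{20}&=\tfrac{40}{801}+\tfrac{1089}{1000}\in[1.1389,\,1.1390].\end{aligned}$$

The bracket lies in $[-8.17,-8.15]$, and so $0<\omega<0.01$. □

Since $\det W_2<0$, each of $G_0$, $G_8$ and $G_{20}$ has an eigenvalue greater than one. The contraction comes entirely from their alternation.

## 4 Convergence to saddle points

We now build problems on which Algorithm 1 follows the map $\Psi$. Throughout this section, $\alpha\in(0,3/4)$, $\eta\in(0,1)$, $\bar\Delta\le1$, and the filter is flat or slanting. Until Lemma 4.4, $A$ is any symmetric $N\times N$ matrix.

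Let $q_0\in C^\infty(\mathbb R^N)$ have a bounded Hessian. For $x=(u,y)\in\mathbb R^N\times\mathbb R$, define

$$f_0(x)=Ly+\tfrac12u^TAu-\tfrac K2\|x\|^2,\qquad c_0(x)=\frac{2\kappa}{K}\big(f_0(x)-q_0(u)\big).\tag{7}$$

On the feasible set, the objective equals $q_0$. Given constants $C\ge\Gamma\ge\|A\|+1$, choose $\theta\in(0,1/2]$ such that

$$(1-\alpha)(1+\theta)\le1-\theta,\qquad 1+\theta<4(1-\alpha)(1-\theta).\tag{8}$$

This is possible because $\alpha<3/4$. Then choose

$$\kappa=\frac{12\Gamma}{\alpha},\qquad K\ge10\Gamma+4\kappa,\qquad K\ge\frac2\theta\sup_u\|A-\nabla^2q_0(u)\|.\tag{9}$$

Let $X=\{(u,y)\mid\|u\|\le5,\ |y|\le2\}$. A *$\varrho$-perturbation* of (7) is a pair of $C^2$ functions $(f,c)$ that differ from $(f_0,c_0)$ by at most $\varrho$ on $X$, together with their first and second derivatives. We run Algorithm 1 on such a pair, with $\varrho$-accurate models.

The constants $L$ and $\varrho$ are chosen last. The symbol $o(1)$ denotes a quantity that can be made arbitrarily small by taking $L$ large and then $\varrho$ small. Such bounds are uniform in the perturbation, the models, the point and the radius.

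On $X$ we have $\partial_yc_0=2\kappa(L-Ky)/K$. By the implicit function theorem, $\Omega\cap X$ is the graph of a function $\varphi$ on $\{\|u\|\le5\}$, and

$$\|\varphi\|_{C^2}=o(1),\qquad\|q-q_0\|_{C^2}=o(1),\qquad\text{where }q(u)=f(u,\varphi(u)).$$

The stationary points in $X$ correspond to the critical points of $q$, and their reduced Hessians are congruent to $\nabla^2q$. We write $z^k=(u^k,\varphi(u^k))$. Moving parallel to the $y$-axis shows that

$$\operatorname{dist}(x,\Omega)\le\frac{K}{\kappa L}\,h(x),\qquad x\in X.\tag{10}$$

Hence the requirement $\|z^k-x^k\|\le\beta h(x^k)$ of [6] holds for any prescribed $\beta>0$ when $L$ is large.

If $q_0$ and $\nabla q_0$ are bounded, the feasible set of (7) is compact. In this case $\nabla c_0$ does not vanish on it for large $L$. Indeed, $\nabla c_0=0$ forces $y=L/K$ and bounds $u$ independently of $L$, so that $f_0-q_0>0$.

The first lemma describes a trial step.

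**Lemma 4.1** *Let $z=(u,\varphi(u))$ with $\|u\|\le3$, and let $0<\Delta\le1$. Suppose that $p=\nabla q(u)/\Delta$ satisfies $\|p\|\le C$. Let $d$ solve (3), put $x^+=z+d$, and let $(u^+,y^+)$ be a feasible point nearest to $x^+$. Then:*

(a) *$u^+=u+\Delta(s'+o(1))$, where $s'\in S(p')$ for some $p'=p+o(1)$;*

(b) *$f(x^+)=q(u)+(\psi(p)-K/2+o(1))\Delta^2$;*

(c) *$|h(x^+)-\kappa\Delta^2|\le\theta\kappa\Delta^2$;*

(d) *$f(z)-f(x^+)>\eta\,(m(z)-m(x^+))$.*

*Proof.* Tangent vectors at $z$ have the form $d=\Delta(s,\nabla\varphi(u)^Ts)$. They satisfy $\|d\|=\Delta\|s\|(1+o(1))$ and $\nabla f(z)^Td=\Delta^2p^Ts$. Suppose that $\|d\|\le\Delta$. By (4), (7) and $\delta\le\Delta$, both

$$\frac{m(z+d)-f(z)}{\Delta^2}\qquad\text{and}\qquad\frac{f(z+d)-f(z)}{\Delta^2}$$

are equal to $Q(s)+o(1)$, where $Q(s)=p^Ts+\frac12s^T(A-KI)s$.

Since $K>\|A\|$, the function $Q$ is strictly concave. Its minimum over the unit ball is therefore $\psi(p)-K/2$, and it is attained exactly on $S(p)$. The admissible vectors $s$ in (3) form a set lying between the balls of radii $1-o(1)$ and $1$. Thus the solution of (3) satisfies $Q(s)=\psi(p)-K/2+o(1)$, which proves (b). By (5), $K/2-\psi(p)\ge(K-\|A\|)/2>0$. So the ratio of actual to predicted reduction is $1+o(1)$, which proves (d).

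Any limit of such pairs $(p,s)$, as the errors tend to zero, belongs to the graph of $S$. By compactness, $(p,s)$ is within $o(1)$ of this graph. In particular, $\|s\|=1+o(1)$. Since $c(z)=0$ and $\nabla c(z)^Td=0$, Taylor's formula gives

$$c(x^+)=\kappa\Delta^2\Big(-1+\frac1K\,s^T(A-H)s+o(1)\Big),$$

where $H$ is an average of Hessians of $q_0$. Now (9) gives (c). Finally, (10) and (c) show that restoration moves $x^+$ by $o(1)\Delta^2$, which proves (a). □

The next two lemmas determine the decisions of the filter.

**Lemma 4.2** *Suppose that $z^0$ is not stationary and that*

$$\|u^0\|\le3,\qquad\|\nabla q(u^0)\|\le C\bar\Delta,\qquad h^0\le\bar\Delta^2,\qquad|f^0-q(u^0)|\le\bar\Delta^2.$$

*Then iteration $0$ accepts the radius $\bar\Delta$ and is an $f$-iteration.*

*Proof.* By Lemma 4.1, (5) and (9), the first trial point satisfies

$$f^0-f(x^+)\ge\big(K/2-\|A\|/2-2\big)\bar\Delta^2>2\kappa\bar\Delta^2\ge\max\{h^0,h(x^+)\}.$$

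Neither rule in (2) forbids it, and it passes the ratio test. □

We use three definitions.

* A point $(u,\varphi(u))$ is *$\Delta$-tame* if $\|u\|\le3$, $|q(u)|\le\Gamma\Delta^2$ and $\|\nabla q(u)\|\le\Gamma\Delta$.
* A pair $(f^j,h^j)$ has *level $\Delta$* if $f^j\le(3\Gamma-K/2)\Delta^2$ and $|h^j-\kappa\Delta^2|\le\theta\kappa\Delta^2$.
* Iteration $k$ is *locked at $\Delta=2^{-\ell}\bar\Delta$*, with $\ell\ge1$, if $\widehat F_k$ consists of one pair of each of the levels $\bar\Delta,\bar\Delta/2,\dots,2\Delta$, the last one being $(f^k,h^k)$.

By Lemma 4.1 and (5), a trial point of radius $\Delta'\in[\Delta,1]$ computed from a $\Delta$-tame point satisfies

$$\big|f(x^+)+\tfrac K2\Delta'^2\big|\le3\Gamma\Delta'^2.\tag{11}$$

In particular, its pair has level $\Delta'$.

**Lemma 4.3** *Suppose that iteration $k$ is locked at $\Delta$ and that $z^k$ is $\Delta$-tame and not stationary. Then the accepted radius is $\Delta$, and iteration $k+1$ is locked at $\Delta/2$.*

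*Proof.* Consider a trial radius $\Delta'\ge2\Delta$, and let $(f^j,h^j)\in\widehat F_k$ have level $\Delta'$. By Lemma 4.1(c) and (8), $h(x^+)\ge(1-\alpha)h^j$. By (11) and the choice of $\kappa$,

$$f(x^+)\ge f^j-6\Gamma\Delta'^2\ge f^j-\alpha\min\{h^j,h(x^+)\}.$$

So $x^+$ is forbidden under both rules.

For the radius $\Delta$, and for every pair in $\widehat F_k$, (8) gives

$$h(x^+)\le(1+\theta)\kappa\Delta^2<(1-\alpha)(1-\theta)\kappa(2\Delta)^2\le(1-\alpha)h^j.$$

This point is accepted, by Lemma 4.1(d), and its pair has level $\Delta$. Since $K\ge10\Gamma$,

$$f^{k+1}\ge-(3\Gamma+K/2)\Delta^2\ge4(3\Gamma-K/2)\Delta^2\ge f^k.$$

Thus $k$ is an $h$-iteration and all the pairs are kept. □

For the rest of the section, $A$ and $W$ are given by (6), and $\Gamma=4(\|A\|+\|W\|+1)$. We assume that, for some $\vartheta>0$,

$$q_0(u)=\tfrac12u^TWu\qquad\text{whenever }\|u\|<3\text{ and }\operatorname{dist}(u,\Pi)<2\vartheta.\tag{12}$$

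Let $U$ be given by Lemma 3.3. Since $W$ is nonsingular, $q$ has a critical point $\bar u=o(1)$, and $\bar x=(\bar u,\varphi(\bar u))$ is a nondegenerate saddle point. Subtracting a constant from $f$ does not change the run, so we assume that $q(\bar u)=0$.

**Lemma 4.4** *Let $0<\Delta\le1$ and $\xi=(u-\bar u)/\Delta\in U$. Then $(u,\varphi(u))$ is $\Delta$-tame and not stationary, and the point $u^+$ of Lemma 4.1 satisfies $2(u^+-\bar u)/\Delta\in U$. Consequently, if iteration $k$ is locked at $\Delta$ and $(u^k-\bar u)/\Delta\in U$, then the run is infinite and converges to $\bar x$.*

*Proof.* By (12), $\nabla^2q=W+o(1)$ on the segment from $\bar u$ to $u$. Since $\|\xi\|<2$, the point is $\Delta$-tame. Moreover, $\nabla q(u)/\Delta=W\xi+o(1)$, which is nonzero. Lemma 4.1(a) and the continuity of $S$ near $W\overline U$ give

$$2(u^+-\bar u)/\Delta=\Psi(\xi)+o(1).$$

This point belongs to $U$, because $\Psi(\overline U)$ is a compact subset of $U$.

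Under the last hypothesis, induction with Lemma 4.3 shows that iteration $k+j$ accepts the radius $2^{-j}\Delta$ and that $\|u^{k+j}-\bar u\|<2^{1-j}\Delta$. Hence both the restored points and the iterates converge to $\bar x$. □

We can now prove the two results on saddle points.

**Theorem 4.5** *Let $\alpha\in(0,3/4)$ and $\eta\in(0,1)$. There exist a quadratic objective function on $\mathbb R^5$, a quadratic equality constraint defining an ellipsoid, and $\varrho>0$ with the following property. Every $\varrho$-perturbation of this problem has a nondegenerate saddle point $\bar x$ such that, for all $\mu>0$ and $\bar\Delta\in(0,1]$, Algorithm 1 converges to $\bar x$ from a nonempty open set of starting points. This holds for both filters and all $\varrho$-accurate models.*

*Proof.* Take $q_0(u)=\frac12u^TWu$ and $C=\Gamma$ in (7). By (9), $KI+W-A\succ0$, so the feasible set of (7) is an ellipsoid.

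Let $x^0$ be sufficiently close to the feasible point with $u=\bar u+\bar\Delta\xi_0$. Then $(u^0-\bar u)/\bar\Delta\in U$, and the hypotheses of Lemma 4.2 hold by Lemma 4.4 and continuity. Iteration 0 accepts the radius $\bar\Delta$ and leaves the permanent filter empty. By (11), iteration 1 is locked at $\bar\Delta/2$. By Lemma 4.4, $2(u^1-\bar u)/\bar\Delta\in U$ and the run converges to $\bar x$. □

The same problem serves for every $\bar\Delta\le1$, so perturbing the initial radius does not remove the effect. Repeating the blocks $A_2$ and $W_2$ a total of $r$ times gives, with the same proof, a saddle point in $\mathbb R^{2r+3}$ with $r$ negative eigenvalues.

For $\mu\ge1$, the theorem also holds if $\Delta$ is halved together with $\delta$ during model improvement. Indeed, $\|W\xi\|>2$ on $U$ gives $\|Pg\|>\Delta$ at the accepted radius, so the only radii skipped are ones that would have been refused.

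In the next theorem we take $\bar\Delta=1$. Any other value is reduced to this one by scaling the variables.

**Theorem 4.6** *Let $\alpha\in(0,3/4)$, $\eta\in(0,1)$, $\mu>0$ and $\bar\Delta=1$. There is a problem in $\mathbb R^5$ with a quadratic objective and one $C^\infty$ equality constraint that has the following properties.*

(i) *The feasible set is compact, and the gradient of the constraint does not vanish on it.*

(ii) *There are a global minimizer $x^*$, a nondegenerate saddle point $\bar x$ and an open set $V$ containing both, such that Algorithm 1 with exact models and either filter converges to $\bar x$ from every $x^0\in V$ for which $z^0$ is not stationary.*

(iii) *For some $\varrho>0$, the convergence in* (ii) *holds with the same $V$ for all $\varrho$-perturbations and $\varrho$-accurate models, the limit being the perturbed saddle point.*

*Proof.* We modify $\frac12u^TWu$ so that the first three steps lead into the cycle.

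*Construction.* Let $a=e_4/4$, and let $w$ range over the four points $\pm e_3$ and $a\pm e_3$. Since $1/2<\|w-\xi_0/4\|<3/2$, the conditions

$$\|w'-w\|=1,\qquad\|w'-\xi_0/4\|=\tfrac12$$

define a two-dimensional sphere of points $w'$. Choose one $w'$ for each $w$, so that the nine points $a,w,w'$ are distinct and lie outside $\Pi$. Surround them by disjoint small balls at positive distance from $\Pi$.

Let $q_1$ be a smooth compactly supported function equal to $\frac12u^TWu$ for $\|u\|\le3$, and take $M>1-\min q_1$. In the ball around $a$, replace $q_1$ by

$$(1-\chi)q_1+\chi\cdot\big(\|u-a\|^2-M\big),$$

where $\chi$ is a cutoff function with values in $[0,1]$ that equals one near $a$.

Set $\Lambda=M+\|W\|+2\kappa+1$. In each of the other eight balls, add a smooth bump that vanishes at the center and has absolute value less than one. Choose the bumps so that the resulting function $q_0$ satisfies

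$$\nabla q_0(w)=-(A+\Lambda I)(w'-w),\qquad\nabla q_0(w')=-A(\xi_0/4-w').\tag{13}$$

A linear function multiplied by a cutoff with small enough support does this.

The function $q_0$ has compact support, satisfies (12) for some $\vartheta>0$, and attains its minimum $-M$ at $a$. Take $C=\Gamma+\Lambda$ and define the problem by (7) and (9). There is no circularity, since $\Gamma$ and $\kappa$ do not depend on $q_0$. Property (i) was verified after (10), and the feasible point $x^*\in X$ with $u=a$ is a global minimizer.

Let $V$ be the union of two balls centered at $0$ and $x^*$. In the rest of the proof, $o(1)$ also allows these balls to be taken small once $L$ is fixed.

*Iteration 0.* The point $u^0$ is within $o(1)$ of $0$ or $a$, so $\nabla q(u^0)=o(1)$. By Lemma 4.2, the radius 1 is accepted and $F_1=\emptyset$. Since $S(0)=\{\pm e_3\}$ and $\psi(0)>0$, Lemma 4.1 gives $u^1=w+o(1)$ for one of the four points $w$, and $f^1\ge-M-K/2$.

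*Iteration 1.* By (13) and Lemma 3.1, $S(\nabla q_0(w))=\{w'-w\}$ and $\psi(\nabla q_0(w))\le-\Lambda$. Also $|q_0(w)|\le\|W\|$, and $z^1$ is not stationary. The trial point of radius 1 therefore satisfies

$$f(x^+)\le\|W\|-\Lambda-K/2+o(1)<-M-K/2-2\kappa\le f^1-2\kappa.$$

Since $h^1$ and $h(x^+)$ are at most $2\kappa$, this point is accepted and $F_2=\emptyset$. Its pair has level 1, so iteration 2 is locked at $1/2$. Moreover, $u^2=w'+o(1)$.

*Iteration 2.* We have $\|w'\|<1$, $|q_0(w')|\le\|W\|/2$ and $0<\|\nabla q_0(w')\|\le\|A\|/2$. Thus $z^2$ is $\frac12$-tame and not stationary. By Lemma 4.3, the radius $1/2$ is accepted and iteration 3 is locked at $1/4$. By (13) and Lemma 3.1 with $\lambda=0$,

$$S(2\nabla q_0(w'))=\{2(\xi_0/4-w')\}.$$

Hence $u^3=\xi_0/4+o(1)$, and so $4(u^3-\bar u)\in U$. Lemma 4.4 proves (ii) and (iii). □

The saddle point in Theorem 4.6 is attracting but not Lyapunov stable, because the first step has length close to $\bar\Delta$. Restarting the algorithm from a small random perturbation of $\bar x$ leads back to $\bar x$ almost surely.

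## 5 Convergence to maximizers

The cycle of Section 3 uses directions of positive curvature. At a nondegenerate point such directions are indispensable, as the next result shows. It holds for any number of equality constraints and any $\alpha\in(0,1)$.

**Theorem 5.1** *Let $\bar x$ be a nondegenerate maximizer of (1), and let $-\nu<0$ be the largest eigenvalue of its reduced Hessian. Suppose that the models built near $\bar x$ satisfy $\|B\|\le\gamma$ and $\|g-\nabla f(z)\|\le\sigma\delta$, where*

$$\sigma\max\{1,\mu\gamma\}<\nu/2.$$

*Then no infinite run of Algorithm 1 converges to $\bar x$.*

*Proof.* Suppose that $x^k\to\bar x$. Then $z^k\to\bar x$ and $d^k\to0$. The ratio test implies $d^k\ne0$. Since $-d^k$ is also admissible in (3), we have $g^Td^k\le0$.

If $\|d^k\|=\Delta$, then $\delta\le\|d^k\|$. Otherwise $P(g+Bd^k)=0$, and $\delta\le\mu\|Pg\|\le\mu\gamma\|d^k\|$. In both cases,

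$$\nabla f(z^k)^Td^k\le\sigma\max\{1,\mu\gamma\}\|d^k\|^2.$$

Let $\mathcal L$ be the Lagrangian with the multiplier of $\bar x$, so that $\nabla\mathcal L(\bar x)=0$ and $\mathcal L=f$ on $\Omega$. Since $Jc(\bar x)$ has full rank, $\|z^{k+1}-x^{k+1}\|=O(h^{k+1})=O(\|d^k\|^2)$. Thus, as $k\to\infty$,

$$\begin{aligned}f(z^{k+1})-f(z^k)&=\mathcal L(z^k+d^k)-\mathcal L(z^k)+o(\|d^k\|^2)\\&=\nabla f(z^k)^Td^k+\tfrac12(d^k)^T\nabla^2\mathcal L(\bar x)d^k+o(\|d^k\|^2).\end{aligned}$$

The directions $d^k/\|d^k\|$ approach the tangent space at $\bar x$, so the right-hand side is negative for large $k$. Hence $f(z^k)$ eventually decreases strictly to $f(\bar x)$. This is impossible, because the points $z^k$ are feasible and $\bar x$ is a local maximizer. □

Nondegeneracy cannot be dropped, even with exact models.

**Theorem 5.2** *Let $\alpha\in(0,3/4)$, $\eta\in(0,1)$, $\mu>0$ and $\bar\Delta=1$. There is a problem in $\mathbb R^3$ with a quadratic objective and one $C^\infty$ equality constraint, whose feasible set is compact and regular, with the following property. From a nonempty open set of starting points, Algorithm 1 with exact models and either filter converges to a global maximizer of $f$ on $\Omega$, and the sequence $f(z^k)$ is strictly increasing.*

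*Proof.* Take $N=2$, $A=0$ and $\varrho=0$ in Section 4. Let $R$ be the rotation of the plane through $\pi/2$. Choose $a_0$ with $\|a_0\|=2/\sqrt5$ and put $a_k=2^{-k}R^ka_0$. Then $\|a_{k+1}-a_k\|=2^{-k}$, and the balls $B(a_k,2^{-k}/8)$ are disjoint.

Let $\chi$ be a cutoff function with values in $[0,1]$, compactly supported in $B(a_0,1/8)$ and equal to one on $B(a_0,1/16)$. On $B(a_k,2^{-k}/8)$, write $\xi=2^kR^{-k}u$ and define

$$q_0(u)=-(1-\chi(\xi))\,e^{-1/\|u\|^2}-\chi(\xi)\,e^{-2^k}\big(2-\|\xi-a_1\|\big).$$

Elsewhere let $q_0(u)=-e^{-1/\|u\|^2}$, with $q_0(0)=0$. Every derivative of $q_0$ tends to zero at the origin, so $q_0\in C^\infty$. The function and its derivatives are bounded, and $q_0(u)<0$ for $u\ne0$.

Define the problem by (7) and (9), with $C=\Gamma=1+2\sup\|\nabla^2q_0\|$. The feasible set is compact and regular, and the origin is a global maximizer. Every point $(u,\varphi(u))$ with $\|u\|\le2\Delta\le2$ is $\Delta$-tame.

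Consider the map

$$\Phi(\xi)=2R^{-1}\Big(\xi-\frac{\xi-a_1}{\|\xi-a_1\|}\Big).$$

It fixes $a_0$, and $D\Phi(a_0)=2R^{-1}vv^T$ with $v=a_0-a_1$. This matrix is nilpotent because $v^TR^{-1}v=0$. Lemma 3.2 provides an open set $U$ with $a_0\in U\subset B(a_0,1/16)$ and $\Phi(\overline U)\subset U$.

Put $\xi^k=2^kR^{-k}u^k$ and suppose that $\xi^k\in U$. Then $z^k$ is $2^{-k}$-tame, and $\nabla q(u^k)$ is a positive multiple of $u^k-a_{k+1}$. Since $\nabla^2f=-KI$, the solution of (3) is

$$d=-\Delta\,\frac{P\nabla f(z^k)}{\|P\nabla f(z^k)\|}.$$

The $u$-component of $P\nabla f(z^k)$ is $(I+\nabla\varphi\nabla\varphi^T)^{-1}\nabla q(u^k)$. Therefore, however small the gradient is, the $u$-component of $d$ is

$$-\Delta\Big(\frac{u^k-a_{k+1}}{\|u^k-a_{k+1}\|}+o(1)\Big).$$

If the radius $2^{-k}$ is accepted, then (10) and Lemma 4.1(c) give $\xi^{k+1}=\Phi(\xi^k)+o(1)\in U$.

Let $x^0$ be close to $(a_0,\varphi(a_0))$. By Lemma 4.2 and (11), iteration 0 accepts the radius 1 and iteration 1 is locked at $1/2$. Induction with Lemma 4.3 shows that iteration $k$ accepts the radius $2^{-k}$ and that $\xi^k\in U$ for all $k$. Thus $x^k\to0$. Finally,

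$$f(z^k)=-e^{-2^k}\big(2-\|\xi^k-a_1\|\big),$$

and the last factor lies in $[15/16,17/16]$. These values increase strictly to zero. □

## 6 Conclusions

The first-order conclusions of [6] cannot be strengthened to second-order stationarity, even for almost every starting point of a generic problem. The unperturbed examples satisfy the assumptions of [6] along the runs considered, with exact models, exact restoration and globally optimal trial steps. The slanting filter, which has the stronger first-order theory, behaves on them exactly as the flat filter does. With accurate models, nondegenerate maximizers are excluded as limits, but degenerate maximizers are not.

The results concern the instance stated in Section 2. They do not cover the code tested in [6], which uses the supremum norm and underdetermined interpolation, and we report no numerical experiments. We have not treated margins $\alpha\ge3/4$. Our saddle points lie on feasible manifolds of dimension at least four. In dimension one, a nondegenerate stationary point that is not a minimizer is a maximizer, so Theorem 5.1 applies. Whether robustly attracting saddle points exist in dimensions two and three remains open.
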